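# Identifiability of Undirected Networks Is Hard with One Input and Three Outputs: a Multiplexing Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider undirected dynamical networks with a known graph, unknown positive edge weights and unknown diagonal entries. We ask whether identifiability becomes a simple property when only a fixed number of nodes is accessible, and show that it does not. Any network with $n$ nodes, of which $k\ge3$ are both excited and measured, extends to a network with $k^{\mathcal O(\log k)}n$ nodes that has one input node and three other nodes as outputs. The three new transfer functions carry exactly the original $k\times k$ transfer matrix and the added parameters. These parameters are unknown and need not be generic. The same is possible with two nodes that are both excited and measured. We then prove that deciding identifiability is coNP-hard in both configurations. One input and one output can identify only trees, and the case of one input and two outputs is left open.

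## I. Introduction

Resistor–capacitor circuits, consensus protocols and spin networks are all described by a symmetric matrix whose zero pattern is a graph. Frequently the graph is known, the entries are not, and only a few nodes can be excited or measured. Such a network is *identifiable* if the transfer matrix between these nodes determines the state matrix, whatever the values of its entries.

Van Waarde, Tesi and Camlibel [1] proved that a network with positive edge weights is identifiable if the nodes that are both excited and measured form a zero forcing set. The same rule was used for spin networks in [2], and recently for wave speeds on graphs in [3]. Other sufficient conditions are the two-points condition of [4] and the sensor placement rule of [5] for single-input consensus trees. For directed networks of transfer functions with all nodes excited, exact graph conditions are known [6], [7].

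The condition of [1] is easy to test, but an example in [1] shows that it is not necessary. It is silent when no node is both excited and measured. Moreover, a graph with a zero forcing set of size $k$ has treewidth at most $k$ [8]. One might therefore expect that a network which is identifiable from a handful of nodes is thin, and that a refined coloring rule recognizes all such networks.

We show that the first expectation is false, and that so is the second unless P = NP. Our tool is a *multiplexer*: a collection of paths that compresses the whole transfer matrix of a network into three scalar transfer functions, without loss (Theorem 8). Combined with a reduction from PARTITION, it proves that deciding identifiability is coNP-hard with one input and three outputs, and also with two nodes that serve as both inputs and outputs (Theorem 13).

The closest work known to us is the following. The virtual network analyzer of [9] recovers a multiport from fewer ports, but it switches the inaccessible ports between *known* loads. Our attachments are fixed and unknown, and are identified from the same data. Hardness of an identifiability problem for linear structural causal models is proved in [10], where the number of observed variables grows with the instance. We repeatedly compare the number of poles of a function with its decay at infinity. This argument comes from the inverse spectral theory of Jacobi matrices [11].

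Section II collects preliminaries and Section III formulates the problem. Multiplexers are constructed in Section IV. Section V treats complexity, and Section VI concludes.

## II. Preliminaries

Graphs are finite, simple and undirected. We write $X_{ST}$ for the submatrix of $X$ with rows $S$ and columns $T$, put $X_S:=X_{SS}$, and denote unit vectors by $e_v$. Most proofs compare two matrices $X$ and $\bar X$. A bar marks a quantity computed from $\bar X$, and a quantity is *shared* if it equals its barred version.

The symbol $\kappa$ denotes a sufficiently large absolute integer. We write $a\lesssim b$ if $a/b$ is bounded by an absolute constant that does not depend on $\kappa$.

### A. Dynamical networks

For a graph $G=(V,E)$, let $\mathcal Q_p(G)$ be the set of real symmetric matrices whose off-diagonal entries are positive on edges and zero elsewhere. The diagonal is free. As in [1], we consider
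$$\dot x=Xx+Mu,\qquad y=Nx,\qquad X\in\mathcal Q_p(G),$$
where $M$ and $N$ select the input nodes $V_I$ and the output nodes $V_O$. With $R:=(sI-X)^{-1}$, the transfer matrix is $R_{V_OV_I}$.

**Definition 1.** The triple $(G;V_I;V_O)$ is *identifiable* if any two matrices in $\mathcal Q_p(G)$ with the same transfer matrix are equal.

For $J\subseteq V$ put $R^J:=(sI-X_J)^{-1}$. If $V$ is partitioned into $D$ and $J$, block inversion gives
$$(R_{DD})^{-1}=sI-X_D-X_{DJ}R^JX_{JD},\tag{1}$$
$$x^\top Rx'=x_J^\top R^Jx'_J+g(x)^\top R_{DD}\,g(x'),\qquad g(x):=x_D+X_{DJ}R^Jx_J.\tag{2}$$

### B. Rational functions

The *degree* of a rational matrix is the least $d$ such that it equals a polynomial matrix divided by a scalar polynomial, both of degree at most $d$. The degree is subadditive under sums and products. Inverting an $r\times r$ matrix multiplies it by at most $r$. The notation $O(s^{-j})$ refers to $s\to\infty$. A function of degree $d$ that is $O(s^{-d-1})$ is zero.

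The poles of $R$ are real and simple, with positive semidefinite residues. If $u$ and $v$ have finite distance $d$, the expansion $R=\sum_jX^js^{-j-1}$ shows that $s^{d+1}R_{uv}$ tends to a *positive* limit. If they lie in different components, then $R_{uv}=0$.

**Lemma 1.** *(a) Suppose that some node has distance $d$ from $v$, and let $f$ have degree at most $d$. Then $R_{vv}-f$ is not $O(s^{-2d-2})$. In particular, $R_{vv}$ has degree greater than $d$.*

*(b) Let $G$ be a path with $L\ge4$ nodes and end node $v$. If $f_1R_{vv}=f_2+O(s^{-L})$, where $f_1,f_2$ have degree at most $L/10$, then $f_1=f_2=0$.*

*Proof.* (a) Write $f=a/b$ with $\deg b\le d$. If the claim fails, then $b^2R_{vv}-ab=O(s^{-2})$. The coefficient of $s^{-1}$ in this function is $\|b(X)e_v\|^2$. But $b(X)e_v$ is nonzero at every node at distance $\deg b$ from $v$, a contradiction.

(b) If $f_1\ne0$, then $R_{vv}-f_2/f_1=O(s^{-9L/10})$, contrary to (a). Hence $f_1=0$, and then $f_2=0$. ∎

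**Lemma 2.** *Let $X,\bar X$ be symmetric of equal size. Let $B,\bar B$ be constant matrices and $x,x',\bar x,\bar x'$ constant vectors such that $B^\top RB$, $B^\top Rx$ and $B^\top Rx'$ are shared. If the reachable subspace of $(X,B)$ has codimension at most $d$, then $x^\top Rx'-\bar x^\top\bar R\bar x'$ has degree at most $2d$.*

*Proof.* The columns of the matrices $X^jB$ have a shared Gram matrix. Hence $X^jB\mapsto\bar X^j\bar B$ defines an isometry between the reachable subspaces that intertwines $X$ and $\bar X$. It maps the orthogonal projections of $x,x'$ to those of $\bar x,\bar x'$. The contributions of these subspaces therefore cancel. Their orthogonal complements are invariant and have dimension at most $d$. ∎

### C. Revealed nodes

We say that $X$ and $\bar X$ *agree at* $W\subseteq V$ if $R_{WW}$ is shared. Given $W$, we use the notation
$$\Gamma:=R^{V\setminus W},\qquad x_w:=X_{V\setminus W,\,w},\qquad F_{ww'}:=x_w^\top\Gamma x_{w'}\quad(w,w'\in W).$$
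By (1), agreement at $W$ means that $X_W$ and $F$ are shared.

**Definition 2.** The set $W$ *reveals* the node $v$ if $R_{vv}$ is shared whenever $X,\bar X\in\mathcal Q_p(G)$ agree at $W$.

By (2), to show that $W$ reveals $v\notin W$ it suffices to show that
$$\Gamma_{vv}\quad\text{and}\quad x_w^\top\Gamma e_v\ \ (w\in W)\quad\text{are shared.}\tag{3}$$
Part (b) of the next lemma is the zero forcing rule of [1], [2].

**Lemma 3.** *(a) If $W$ reveals all nodes of $W'$, then matrices that agree at $W$ agree at $W\cup W'$.*

*(b) If $u\in W$ has exactly one neighbour $v$ outside $W$, then $W$ reveals $v$. We say that $u$ forces $v$.*

*Proof.* (a) Suppose that $X,\bar X$ agree at $W''\supseteq W$, and let $u\in W''$ and $v\in W'$. The resolvent of $X+e_ue_u^\top$ is $R+Re_ue_u^\top R/(1-R_{uu})$. So $X+e_ue_u^\top$ and $\bar X+e_ue_u^\top$ agree at $W$. Applying Definition 2 to both pairs shows that $R_{vv}$ and $R_{uv}^2$ are shared. By positivity, $R_{uv}$ is shared. Thus $X,\bar X$ agree at $W''\cup\{v\}$, and we conclude by induction.

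(b) Here $x_u=ce_v$ with $c>0$. Since $s\Gamma_{vv}\to1$, the identities $F_{uu}=c^2\Gamma_{vv}$ and $F_{wu}=c\,x_w^\top\Gamma e_v$ give (3). ∎

## III. Problem statement

Let $H$ be a graph in which the nodes of a set $U$ are both excited and measured. We want to obtain the same information through fewer nodes, by attaching new nodes whose parameters are also unknown.

**Definition 3.** A triple $(G;V_I;V_O)$ is a *multiplexer* for $(H,U)$ if $H$ is an induced subgraph of $G$ and, for all $X,\bar X\in\mathcal Q_p(G)$, the following are equivalent:

1. $X$ and $\bar X$ have the same transfer matrix from $V_I$ to $V_O$.
2. $X-\bar X$ vanishes outside the principal block indexed by $V(H)$, and $X_{V(H)},\bar X_{V(H)}$ agree at $U$.

In that case $(G;V_I;V_O)$ is identifiable if and only if $(H;U;U)$ is. Multiplexers can be composed: if $(G;W;W)$ is one for $(H,U)$, then every multiplexer for $(G,W)$ is one for $(H,U)$.

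**Observation 1.** Let $H$ be an induced subgraph of $G$, and suppose that the new nodes have no neighbours in $V(H)\setminus U$. Let $U^+$ consist of $U$ and the new nodes. By (1), statement 2 says that $X,\bar X$ agree at $U^+$. Hence $(G;W;W)$ is a multiplexer whenever $W\subseteq U^+$ reveals all of $U^+$.

**Problem 1.** Does every pair $(H,U)$ have a multiplexer with a fixed number of input and output nodes? Can identifiability be decided efficiently when this number is fixed?

## IV. Main results

We reduce the number of accessible nodes first to four, then to two, and finally pass to a single input. The first lemma removes errors of low degree at the end of a long path.

**Lemma 4.** *Let $X,\bar X$ agree at $W$. Let $p\notin W$ have exactly two neighbours $b,b'$ in $W$, and put $c:=X_{bp}$. Let $L>2d$, and assume the following, with distances taken in $G-W$.*

1. *Some node has distance $L$ from $p$, and every node other than $p$ with a neighbour in $W$ has distance at least $L$ from $p$.*
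2. *The other neighbours of $b$ have distance at least $L$ from the other neighbours of $b'$.*
3. *Each of $c^2\Gamma_{pp}$ and $c\,x_w^\top\Gamma e_p$ ($w\in W$) differs from its barred version by a function of degree at most $d$.*

*Then $R_{pp}$ is shared.*

*Proof.* Put $c':=X_{b'p}$. The first two assumptions give
$$F_{bb'}=cc'\Gamma_{pp}+O(s^{-L-1}),\qquad x_w^\top\Gamma e_p=X_{wp}\Gamma_{pp}+O(s^{-L-1}).$$
Hence $cc'$ is shared and $\Gamma_{pp}-\bar\Gamma_{pp}=O(s^{-L-1})$. By the third assumption, $(c^2-\bar c^2)\Gamma_{pp}$ is within $O(s^{-L-1})$ of a function of degree at most $d$. Lemma 1(a) gives $c=\bar c$, and so $c'=\bar c'$. All differences in the third assumption are now $O(s^{-L-1})$, hence zero. This proves (3). ∎

**Lemma 5.** *Let $H$ have $n$ nodes and let $1\le q\le|U|/5$. Then $(H,U)$ has a multiplexer $(G;W;W)$ with $|W|=|U|-q$ and $\mathcal O(q^2n)$ nodes.*

*Proof.* Choose distinct nodes $u_j,u_j'$ ($j\le2q$) and $b_i$ ($i\le q$) in $U$, and put $L:=\kappa qn$.

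- For each $j$, add a path $P_j$ of length $L$ with ends $y_j$ and $p_j$, a node $a_j$, and the edges $a_ju_j$, $a_jy_j$, $y_ju_j'$.
- For each $i$, add a node $b_i'$ and the edges $b_ip_i$, $b_i'p_i$, $b_i'p_{q+i}$.

Obtain $W$ from $U$ by removing all $u_j,u_j'$ and adding all $a_j,b_i'$. It suffices to reveal $p_1,\dots,p_q$. Indeed, $b_i'$ then forces $p_{q+i}$, all paths are forced, $y_j$ forces $u_j'$, and $a_j$ forces $u_j$.

Let $X,\bar X$ agree at $W$. Fix $i\le q$ and write $b=b_i$, $p=p_i$ and $x_b=x^0+ce_p$, where $x^0$ is supported in $V(H)$. Let $A:=\{a_1,\dots,a_{2q}\}$, and let $B$ have the columns $x_{a_j}$. Apply (1) and (2) in $G-W$ with $D=\{y_1,\dots,y_{2q}\}$. With $\Psi:=\Gamma_{DD}$, we obtain
$$F_{AA}=S+g^\top\Psi g,\qquad B^\top\Gamma x^0=S^0+g^\top\Psi g^0,\qquad\Psi^{-1}=K-\operatorname{diag}(\beta_j).$$
Here $S,S^0,g,g^0,K$ have degree at most $n+1$, and $\beta_j$ is a positive multiple of the resolvent entry of the path $P_j-y_j$ at an end node. The square matrix $g$ tends to a positive diagonal matrix. Setting $\rho:=g^{-1}g^0$ and $\sigma:=S^0-S\rho$, we get
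$$F_{Ab}=F_{AA}\rho+\sigma+cB^\top\Gamma e_p.\tag{4}$$
The last term is $O(s^{-L-1})$. Subtracting the barred version of (4) therefore yields $\Psi r=z+O(s^{-L-1})$, where
$$r:=g(\rho-\bar\rho),\qquad z:=-g^{-\top}\big(S(\rho-\bar\rho)+\sigma-\bar\sigma\big)$$
have degree $\lesssim qn$. Multiplication by $\Psi^{-1}=O(s)$ gives $\beta_jz_j=(Kz-r)_j+O(s^{-L})$. By Lemma 1(b), $z=r=0$. So $\rho$ and $\sigma$ are shared, and by (4) so is $cB^\top\Gamma e_p$.

For $0\le l\le L$, consider $(X_{V\setminus W})^l\,x_{a_j}$ on the added paths. It vanishes at depth greater than $l$, where depth is measured from $D$. At depth $l$ it is nonzero on $P_j$ only. These $2q(L+1)$ vectors are thus independent, and the reachable subspace of $(X_{V\setminus W},B)$ has codimension at most $n$. Since $B^\top\Gamma x_w=F_{Aw}$ is shared, Lemma 2 gives the third assumption of Lemma 4 with $d=2n$. The first two hold by construction. Hence $W$ reveals $p$. ∎

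Lemma 5 stops at four nodes. To go further, we use three paths of very different lengths, together with the signs of residues.

**Lemma 6.** *Let $w_1,w_2\in W$ be distinct and let $\nu\ge1$. Let the disjoint union $C\cup P\cup\{h\}\cup Q$ be a union of components of $G-W$ that contains all neighbours of $w_1,w_2$ outside $W$. Assume the following.*

1. *$P,h,Q$, in this order, form a path, with $|P|=L:=\kappa\nu$ and $|Q|=\kappa L$. Its first node $p$ is adjacent to $w_1$ and $w_2$. The nodes of $P\cup Q$ have no further neighbours in $G$.*
2. *$|C|\le9\nu$, and $C$ contains a path $t_1,\dots,t_\ell$ with $\ell=8\nu$. The node $t_1$ is the only neighbour of $w_2$ in $C\cup\{h\}$, and $t_1,\dots,t_{\ell-1}$ have no further neighbours in $G$.*
3. *$t_\ell$ is connected to $h$ within $C\cup\{h\}$.*

*Then $W$ reveals $p$.*

*Proof.* Let $X,\bar X$ agree at $W$, and put $W_0:=\{w_1,w_2\}$. Formula (2) in $G-W$ with $D=\{h\}$ gives
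$$F_{W_0W_0}=S+\alpha\,cc^\top+\psi\,\gamma\gamma^\top,\qquad\gamma:=g+\tau c,\tag{5}$$
where
$$S=X_{W_0C}R^CX_{CW_0},\qquad g=X_{W_0h}+X_{W_0C}R^CX_{Ch},\qquad c=X_{W_0p},$$
$$\alpha=R^P_{pp},\qquad\tau=e_p^\top R^PX_{Ph},\qquad\psi=\Gamma_{hh}.$$
Call a function *low* if its degree is $\lesssim\nu$. Then $S$ and $g$ are low. The function $\tau$ is a positive constant divided by $\det(sI-X_P)$, so it has degree $L$ and is $O(s^{-L})$. By Lemma 1(a), $\alpha$ has degree $L$ and $\psi$ has degree greater than $\kappa L$.

We have $0\ne g_2=O(s^{-\ell})$. A path from $w_1$ to $h$ through $C$ has at most $\nu+1$ interior nodes, so $g_1$ is either zero or not $O(s^{-\nu-2})$. Both entries of $c$ are positive. Hence $g$ and $c$ are independent over $\mathbb R(s)$.

For a vector $a$ with two entries, write $a^\perp:=(-a_2,a_1)^\top$. A dot denotes the standard bilinear product.

*Step 1: three directions are shared.* Equate (5) with its barred version and multiply on both sides by $\bar\gamma^\perp$. Then $\psi(\gamma\cdot\bar\gamma^\perp)^2$ has degree $\lesssim L$. In view of the degree of $\psi$, this forces $\gamma\cdot\bar\gamma^\perp=0$.

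It follows that the low function $g\cdot\bar g^\perp$ is $O(s^{-L})$, hence zero. So $\bar g=fg$ for a rational function $f$.

Next multiply on the left by $\bar c^\perp$ and on the right by $g^\perp$. This shows that $\alpha(c\cdot\bar c^\perp)(c\cdot g^\perp)$ is low up to $O(s^{-L})$. By Lemma 1(b), $\bar c=\theta c$ for a constant $\theta>0$. As $g,c$ are independent and $\gamma,\bar\gamma$ are parallel,
$$\theta\bar\tau=f\tau,\qquad\bar\gamma=f\gamma,\qquad\bar g_2\,\tau=\theta\,g_2\,\bar\tau.\tag{6}$$

*Step 2: the discrepancy lies along $cc^\top$.* With $\eta:=\alpha-\theta^2\bar\alpha$ and $\chi:=\psi-f^2\bar\psi$, we now have $\bar S-S=\eta\,cc^\top+\chi\,\gamma\gamma^\top$. Multiplying by the pairs $(c^\perp,c^\perp)$ and $(c^\perp,g^\perp)$ shows that $\chi$ and $\chi\tau$ are low. Since $\tau$ has degree $\kappa\nu$, we conclude that
$$\chi=0,\qquad\bar S-S=\eta\,cc^\top.\tag{7}$$

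*Step 3: $\eta=0$.* Suppose otherwise. Since $S_{12}$ and $\bar S_{12}$ are $O(s^{-\ell})$, so is $\eta$. Its poles are simple, so it has at least $8\nu$ distinct poles. Write $g_2=r/\Delta$ with $\Delta=\det(sI-X_C)$. The polynomial $r$ is nonzero, of degree at most $|C|-\ell\le\nu$. Thus at least $6\nu$ poles $\lambda$ of $\eta$ satisfy $r(\lambda)\bar r(\lambda)\ne0$. Fix one, and let $\mu\ne0$ be its residue.

If $\mu>0$, then $\alpha$ has a pole at $\lambda$, and hence so has $\tau$. By (7) and semidefiniteness of residues, $\bar S$ has a pole there too. So $\bar\Delta(\lambda)=0$, and $\bar g_2$ has a pole. Therefore $\bar g_2\tau$ has a double pole, and by (6), $g_2$ has a pole at $\lambda$. If $\mu<0$, the same argument applies with $X$ and $\bar X$ interchanged.

In both cases $g_2$ and $\bar g_2$ have a pole at $\lambda$. These poles are simple, so $\lambda$ is a simple root of both $\Delta$ and $\bar\Delta$. Let $\phi$ be a corresponding unit eigenvector of $X_C$, and put $\rho:=X_{W_0C}\phi$. Taking residues in (7) gives $\bar\rho\bar\rho^\top=\rho\rho^\top+\mu cc^\top$. Taking determinants gives $\rho\cdot c^\perp=0$. That is, $\phi$ is orthogonal to $\xi:=X_{CW_0}c^\perp$.

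We have found $6\nu$ independent eigenvectors that are orthogonal to all vectors $X_C^j\xi$. The vector $\xi$ is nonzero at $t_1$ and zero at $t_2,\dots,t_{\ell-1}$. Hence the vectors $X_C^j\xi$ with $0\le j<4\nu$, restricted to $t_1,\dots,t_{4\nu}$, form a nonsingular triangular matrix. This gives $10\nu\le|C|\le9\nu$, a contradiction.

*Step 4: conclusion.* From $\alpha=\theta^2\bar\alpha$ and $s\alpha,s\bar\alpha\to1$ we get $\theta=1$. As $\alpha$ has degree $L$, the polynomial $\det(sI-X_P)$ is shared. So $f=\bar\tau/\tau$ is a positive constant, and $\chi=0$ gives $f=1$. Thus $c,\alpha,\tau,\gamma,\psi$ are shared. Consequently so are
$$\Gamma_{pp}=\alpha+\tau^2\psi\qquad\text{and}\qquad(x_w^\top\Gamma e_p)_{w\in W_0}=\alpha c+\tau\psi\gamma.$$
For $w\in W\setminus W_0$, let $g_w:=X_{wh}+X_{wC}R^CX_{Ch}$. Then $F_{W_0w}$ is the sum of a low vector and $\psi\gamma g_w$. So $\psi\gamma(g_w-\bar g_w)$ is low, and the degree of $\psi$ forces $g_w=\bar g_w$. Hence $x_w^\top\Gamma e_p=\tau\psi g_w$ is shared, and (3) holds. ∎

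**Lemma 7.** *Let $H$ have $n$ nodes and let $|U|\ge3$. Then $(H,U)$ has a multiplexer $(G;W;W)$ with $|W|=|U|-1$ and $\mathcal O(n)$ nodes, in which two nodes of $W$ have a common neighbour.*

*Proof.* Choose distinct $u_1,u_2,u_3\in U$, and add a node $y$ adjacent to $u_2$ and $u_3$. To *attach a cell* at a node $v$ of a graph with $\nu$ nodes means the following. Add new nodes $w_2,t_1,\dots,t_{\ell-1},h$ and paths $P,Q$ as in Lemma 6, with $w_1=u_1$ and $t_\ell=v$, and add the edge $hu_3$.

Attach a cell at $y$ and mark its parts by primes. Then attach a second cell at $w_2'$. Put $W:=(U\setminus\{u_2,u_3\})\cup\{w_2\}$.

By Lemma 6, $W$ reveals $p$. Then $w_2$ forces its path up to $w_2'$, and $p$ forces its path up to $h$. Add these nodes to $W$. Lemma 6 now applies to the primed cell and reveals $p'$, after which forcing reaches $y$ and $h'$. Add these nodes as well.

Outside the enlarged set, $Q$ and $Q'$ are components, adjacent only to $h$ and $h'$ respectively. Any two of $h,h',y$ have $u_3$ as their only common neighbour outside the set. The leading coefficients of $F_{hh'},F_{hy},F_{h'y}$ are therefore the pairwise products of $X_{hu_3},X_{h'u_3},X_{yu_3}$. So these three positive weights are shared. Furthermore,
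$$F_{hh'}=X_{hu_3}X_{h'u_3}\Gamma_{u_3u_3},\qquad x_h^\top\Gamma e_{u_3}=X_{hu_3}\Gamma_{u_3u_3},$$
and $F_{wh}=X_{hu_3}\,x_w^\top\Gamma e_{u_3}$ for $w\ne h$. By (3), $u_3$ is revealed. Finally $y$ forces $u_2$, and $h,h'$ force $Q,Q'$. Observation 1 applies, and $u_1,w_2$ have the common neighbour $p$. ∎

We can now answer the first question of Problem 1.

**Theorem 8.** *Let $H$ have $n$ nodes and let $|U|=k\ge3$. Then $(H,U)$ has a multiplexer $(G;V_I;V_O)$ with $k^{\mathcal O(\log k)}n$ nodes of each of the following types:*

*(a) $V_I=V_O$ and $|V_I|=2$;*

*(b) $|V_I|=1$, $|V_O|=3$ and $V_I\cap V_O=\emptyset$.*

*Both can be constructed in time polynomial in their size.*

*Proof.* (a) Apply Lemma 5 with the largest admissible $q$ until at most four accessible nodes remain. This takes $\mathcal O(\log k)$ rounds, each multiplying the size by $\mathcal O(k^2)$. Then apply Lemma 7 once or twice. We obtain a graph $G_0$ with $n_0$ nodes and two accessible nodes $w_1,w_2$ in the same component.

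(b) Attach to $G_0$ a leaf $i$ at $w_1$, and a path $Q=q_1,\dots,q_L$ with $q_1$ adjacent to $w_2$ and $L=2n_0$. Put $z:=q_L$ and
$$V_I=\{i\},\qquad V_O=\{w_1,w_2,q_1\}.$$
The nodes $i$ and $z$ force $Q\cup\{w_1,w_2\}$. By Observation 1, it therefore suffices to show that matrices $X,\bar X$ with the same transfer matrix agree at $\{i,z\}$.

We have $R_{Qi}=X_{q_1w_2}R^Qe_{q_1}R_{w_2i}$ and $R_{w_2i}\ne0$. The ratio $R_{q_1i}/R_{w_2i}$ thus shows that $X_{q_1w_2}$ and $R^Q_{q_1q_1}$ are shared. By forcing within the path, $X_Q$ is shared. Hence so is $R_{zi}$.

This function is nonzero and $O(s^{-L-3})$, so $X$ and $\bar X$ have at least $L+3$ distinct common eigenvalues. Together they have at most $2(n_0+L+1)-(L+3)<2L$ distinct eigenvalues. So $R_{zz}-\bar R_{zz}$ has degree less than $2L$. It is also $O(s^{-2L-1})$, because closed walks from $z$ of length less than $2L$ stay in $Q$. Thus $R_{zz}$ is shared.

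The reachable subspace of $(X,e_z)$ has dimension at least $L+1$. By Lemma 2, $R_{ii}-\bar R_{ii}$ has degree at most $2n_0$. The weight $X_{iw_1}$ is the leading coefficient of $R_{w_1i}$, so $(s-X_{ii})R_{ii}=1+X_{iw_1}R_{w_1i}$ is shared. Consequently
$$R_{ii}-\bar R_{ii}=\frac{X_{ii}-\bar X_{ii}}{s-\bar X_{ii}}\,R_{ii}.$$
By Lemma 1(a), $R_{ii}$ has degree greater than $2n_0+2$. Hence $X_{ii}=\bar X_{ii}$, and $R_{ii}$ is shared. ∎

Taking $U=V(H)$ gives the following consequence, in a setting where the zero forcing condition never applies.

**Corollary 9.** *Every graph with $n\ge3$ nodes is an induced subgraph of a graph with $n^{\mathcal O(\log n)}$ nodes that is identifiable from one input node and three other nodes as outputs.*

**Remark 1.** One input and one output do not suffice. Suppose that such a triple, with $n$ nodes, is identifiable. Then $G$ is connected, since a component without the input node has no influence. The transfer function is a cofactor of $sI-X$ divided by its determinant, so it is determined by $2n-1$ polynomial functions of $X$. These must be injective on an open subset of $\mathbb R^{n+|E|}$. Invariance of domain gives $|E|\le n-1$, so $G$ is a tree.

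## V. The complexity of deciding identifiability

Theorem 8 increases the size only linearly when $k$ is fixed. To obtain a polynomial reduction, we look for hard instances whose accessible nodes can be scanned by a window of fixed width.

Let $H$ be bipartite, with parts $U$ (the *ports*) and $V(H)\setminus U$ (the *hubs*), and without isolated hubs. We call $(H,U)$ *$\omega$-banded* if the ports can be numbered so that any two with a common hub have indices differing by less than $\omega$.

**Lemma 10.** *Let $(H,U)$ be $\omega$-banded with $n$ nodes and $|U|\ge\omega$. Then it has a multiplexer $(G;W;W)$ with $|W|=\omega+1$ and $\mathcal O(n^2)$ nodes.*

*Proof.* Let the ports be $u_1,u_2,\dots$. For $i\le|U|-\omega$, join $u_i$ to $u_{i+\omega}$ by a new path with $L=4n+1$ interior nodes, the first of which is $p_i$. Add a node $a$ adjacent to every $p_i$, and let $W=\{a,u_1,\dots,u_\omega\}$.

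Suppose that the paths with index less than $i$ have been revealed and added to $W$. Then $W$ contains $u_1,\dots,u_{i+\omega-1}$, so the hubs adjacent to $u_i$ are isolated in $G-W$. With $c=X_{u_ip_i}$, each $F_{wu_i}$ therefore differs from $c\,x_w^\top\Gamma e_{p_i}$ by a function of degree at most $n$. For $w=u_i$ the latter expression is $c^2\Gamma_{p_ip_i}$. Lemma 4 with $b=u_i$, $b'=a$ and $d=2n$ reveals $p_i$, which forces its path up to $u_{i+\omega}$. Induction and Observation 1 finish the proof. ∎

The next lemma removes the dynamics from the problem, by the averaging device familiar from rigidity theory.

**Lemma 11.** *For bipartite $H$ as above, $(H;U;U)$ is not identifiable if and only if there are numbers $\zeta_{va}>0$ and $\delta_{va}\in\mathbb R$ on the edges, with $\delta\ne0$, such that for all ports $a,b$, possibly equal,*
$$\sum_{v\text{ adjacent to }a\text{ and }b}\zeta_{va}\zeta_{vb}(\delta_{va}+\delta_{vb})=0.\tag{8}$$

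*Proof.* Let $B$ be the hub-by-port block of $X$, and $\Lambda$ the diagonal block of the hubs. Then $F=B^\top(sI-\Lambda)^{-1}B$. Given a solution of (8), take zero diagonals and, entrywise, $B=\zeta(1+\epsilon\delta)$ and $\bar B=\zeta(1-\epsilon\delta)$ with small $\epsilon>0$. Then $F=\bar F$.

Conversely, let $X\ne\bar X$ agree at $U$. Then $X_U$, $B^\top B$ and $B^\top\Lambda B$ are shared. If $B\ne\bar B$, take $\zeta=B+\bar B$ and $\delta=(B-\bar B)/(B+\bar B)$ on the edges. Otherwise take $\zeta=B$ and $\delta_{va}=\Lambda_{vv}-\bar\Lambda_{vv}$. ∎

PARTITION asks whether positive integers $n_1,\dots,n_m$, given in binary, can be split into two parts of equal sum. It is NP-complete [12].

**Lemma 12.** *There is an absolute constant $\omega\ge2$ with the following property. From an instance of PARTITION one can construct, in polynomial time, an $\omega$-banded pair $(H,U)$ with its numbering, such that the instance is solvable if and only if $(H;U;U)$ is not identifiable.*

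*Proof. Step 1: a system of constraints.* We use positive real variables $x_1,x_2,\dots$, the single inequality $x_1>1$, and equations in distinct variables of the forms
$$xy=1,\qquad xyz=1,\qquad x+y=1+1/z.\tag{9}$$
In terms of logarithms, the first two forms let us negate, copy and add. The last two, imposed on the same triple, say that $xy=1/z$ and $(x-1)(y-1)=0$. They split $-\log z$ into two summands, one of which is zero.

Consider the following program. It starts from $t=\log x_1>0$. For each $i$, it computes $n_it$ by doubling and adding, splits it, and adds the two summands to two running sums. At the end it equates these sums. The resulting system has polynomial size and is solvable exactly when the instance is.

The program needs a bounded number of registers. Make a fresh copy of every register after each instruction, and number the variables in order of creation. Then each variable occurs in a bounded number of constraints, and the indices within a constraint differ by a bounded amount. Also, every variable is connected to $x_1$ by a chain of equations.

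*Step 2: encoding the system.* For each variable $x$, create hubs $x^+,x^-$ and a port $[x]$ adjacent to both. For each such hub $v$, create a port $[v]$ adjacent to $v$.

For each constraint, create two ports $c,c'$ adjacent to both hubs of each of its variables. For the inequality, join them also to $x_2^-$. The three forms in (9) have, respectively, the *links*
$$\{x^+,y^-\};\qquad\{x^+,y^-\},\ \{y^+,z^-\};\qquad\{z^+,x^-\},\ \{z^+,y^-\}.$$
For each link of each equation, create two ports $l,l'$ adjacent to its two hubs. Call the following pairs of distinct ports *binding*:

1. $([v],a)$, for every other port $a$ adjacent to $v$;
2. $([x],c)$ and $([x],c')$, for every variable $x$ of a constraint;
3. $(c,l)$, $(l,l')$ and $(l',c')$, for every link of an equation;
4. $(c,c')$, for every constraint.

Consider (8) for the binding pairs only. Type 1 says that $\delta_{va}=\delta_v:=-\delta_{v[v]}$ for all $a\ne[v]$. A pair of type 2 or 3 has exactly two common hubs, whose values $\delta_v$ therefore have opposite signs or both vanish. By connectedness, $\operatorname{sign}\delta_{x^\pm}=\pm\sigma$ for one $\sigma\in\{-1,0,1\}$ and all $x$.

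Suppose that $\sigma\ne0$. Put $b_{va}:=|\delta_v|^{1/2}\zeta_{va}$, and give the variable $x$ the value $(b_{x^-[x]}/b_{x^+[x]})^2$. Fix a constraint and let $\beta_v:=b_{vc}b_{vc'}$. Then:

- type 2 gives $\beta_{x^+}=x\beta_{x^-}$;
- type 3 gives $\beta_v=\beta_{v'}$ for each link $\{v,v'\}$;
- type 4 says that the $\beta_v$ have the same sum over plus hubs as over minus hubs.

After normalizing, the last condition reads $x+xy=1+x$ for the first form in (9), $x+xy+xyz=1+x+xy$ for the second, and $x+y+1=2+1/z$ for the third. For the inequality it gives $x_1>1$. So the system is solved.

Conversely, a solution of the system provides positive numbers $\beta_v$ with these three properties for each constraint. Take $\delta_{x^\pm}=\pm1$, $\zeta_{x^-[x]}=\sqrt x$, $\zeta_{vc}=\zeta_{vc'}=\sqrt{\beta_v}$, and all other $\zeta$ equal to one. Then (8) holds for all binding pairs.

*Step 3: the remaining pairs.* We add hubs that can absorb all other equations when $\sigma=1$, but must have $\delta=0$ when $\sigma=0$. Put $k_0:=[x_1^+]$. List the non-binding unordered pairs $(a_j,b_j)$, $j=1,\dots,J$, of ports with a common hub. We include pairs with $a_j=b_j$, except $(k_0,k_0)$. No listed pair contains $k_0$.

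For each $j$, add ports $k_j,m_j,m_j'$ and four hubs with the neighbourhoods
$$A_j:\{k_{j-1},m_j,m_j'\},\quad A_j':\{k_j,m_j,m_j'\},\quad C_j:\{m_j,a_j,b_j\},\quad D_j:\{m_j'\}.$$
Add a last hub adjacent to $k_J$. This completes $H$. The equations of the binding pairs are unchanged.

Suppose that (8) holds with $\sigma=0$. Then $\delta$ vanishes at all hubs of Step 2, and we continue as follows.

- The pairs $(k_0,k_0)$, $(k_0,m_1)$, $(k_0,m_1')$ show that $\delta$ vanishes at $A_1$.
- The three pairs of distinct ports among $k_1,m_1,m_1'$ show that it vanishes at $A_1'$.
- The pairs $(m_1',m_1')$, $(m_1,m_1)$, $(m_1,a_1)$, $(m_1,b_1)$ show that it vanishes at $D_1$ and $C_1$.

Repeating this from $k_1,k_2,\dots$ gives $\delta=0$. Hence a solution of (8) with $\delta\ne0$ has $\sigma\ne0$, and it solves the system.

Conversely, take the values constructed at the end of Step 2. At $C_j$, put $\zeta=1$, with $\delta=\theta_j$ on $a_j,b_j$ and $\delta=-\theta_j$ on $m_j$. Choose $\theta_j$ to satisfy (8) for $(a_j,b_j)$, first for the pairs with $a_j\ne b_j$ and then for the others.

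In the displayed order of neighbours, put $\delta=(1,-1,-1)$ at $A_j$ and $\delta=(-1,1,1)$ at $A_j'$. Put $\delta=1$ at the last hub, and $\zeta=1$ on all edges at the ports $k_j$. Choose positive values with $\zeta_{A_j'm_j}^2-\zeta_{A_jm_j}^2=\theta_j$, and use their reciprocals on the edges from $A_j',A_j$ to $m_j'$. Finally, choose the values at $D_j$ to satisfy (8) for $(m_j',m_j')$. Now (8) holds for all pairs, and Lemma 11 gives the stated equivalence.

It remains to number the ports. Assign each port of Step 2 to the lowest-numbered variable among its hubs. Assign the pair $(a_j,b_j)$ and the ports $k_j,m_j,m_j'$ to the variable of $a_j$, and let the list of pairs be sorted accordingly. Each variable $x$ receives a bounded number of ports, and at least one pair, namely $([x],[x])$. Ports with a common hub are therefore assigned to variables whose indices differ by a bounded amount. Sorting the ports by variable gives the required numbering. ∎

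**Theorem 13.** *Deciding whether $(G;V_I;V_O)$ is identifiable is coNP-hard, even for triples with one input node and three other nodes as outputs. The same holds for triples with $V_I=V_O$ and $|V_I|=2$.*

*Proof.* Apply Lemma 12, then Lemma 10 if $|U|>\omega$, and then Theorem 8 with $k\le\omega+1$. As $\omega$ is constant, this takes polynomial time. Multiplexers preserve identifiability in both directions. Hence the resulting triple is identifiable if and only if the instance of PARTITION has no solution. ∎

**Remark 2.** Section V of [1] treats networks of identical higher-order nodes with known matrices $A,B,C,E,K$. If $C(EK)^jB\ne0$ for all $j$, the proof given there shows that their transfer matrix determines the Markov parameters $NX^jM$, and the converse is immediate. Corollary 9 and Theorem 13 therefore hold for these networks as well.

## VI. Conclusions

For undirected networks with positive weights and free diagonal, one input and three outputs can replace any set of nodes that are both excited and measured, once suitable paths with unknown parameters are attached. Two nodes that serve as both inputs and outputs can do the same. Deciding identifiability is coNP-hard in both configurations. Unless P = NP, no efficiently checkable refinement of zero forcing is therefore necessary and sufficient, even for two nodes.

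Our results concern uniqueness for exact data, and we make no claim about numerical conditioning. We do not know whether multiplexers of polynomial size always exist, or whether one input and two outputs suffice.
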